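# The Exact Sample Threshold for Clustering Stretched Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Yan and Díaz showed that a balanced mixture of two leptokurtic elliptical distributions with unknown covariance can be clustered efficiently from $n\ge Cd$ samples, for an unspecified constant $C$. We determine how far this constant can be lowered. For Gaussian scale mixture noise with scale $s$ and signal-to-noise ratio $\Delta$, the threshold for beating a random guess is
$$\frac nd=1+\frac{(\Delta^{-1}+\mathbb E s^{-2})^2}{\operatorname{Var}(s^{-2})}.$$
Above it, an affine-invariant spectral algorithm succeeds without knowing any model parameter. Below it, every method fails when $\Delta$ lies in an explicit range, whatever its running time, and polynomial tests of degree $cn$ fail for every $\Delta$. We also find the exact transition of the semidefinite relaxations of their method, including the Max-Cut relaxation. These attain the optimal threshold for scale-contaminated normal noise at small $\Delta$, but the Max-Cut relaxation misses it once the scale takes four or more values.

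## 1 Introduction

When two clusters share an unknown covariance matrix, the direction that separates them need not have large variance. It must be found from other features of the distribution. We study how many samples this takes in the model
$$X_i=\mu_0+\mu Y_i+\Sigma^{1/2}Z_i\in\mathbb R^d,\qquad i\in[n].\tag{1}$$
The labels $Y_i=\pm1$ are balanced and hidden, the noise $Z_i$ is spherically symmetric, and $\mu_0,\mu,\Sigma$ are unknown.

Wang, Yan and Díaz [WYD20] introduced Clustering via Uncoupled REgression (CURE). Its centered form minimizes $\sum_i f(\beta^\top X_i)$ for a loss $f$ with wells at $\pm1$. They proved that it is efficient and nearly rate-optimal once $n\ge Cd$, provided the noise has positive excess kurtosis. Their constant comes from uniform concentration. It does not tell us at which ratio $n/d$ clustering becomes possible, or whether kurtosis governs that ratio.

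A short calculation suggests the answer. Let $Z_i$ be a standard Gaussian vector times a random scale $s_i$, and pretend that $s_i$ is observed. Put $\Delta=\mu^\top\Sigma^{-1}\mu$. The vector $\Sigma^{-1/2}(X_i-\mu_0)/s_i$ is standard Gaussian except along the signal, where its conditional variance is
$$\omega(s_i)=1+\Delta/s_i^2 .$$
An adversary who chooses $\Sigma$ can multiply this variance by any constant. The mean squared deviation from $1$ that remains is $\min_c\mathbb E(c\,\omega-1)^2=1/\alpha^\star$, where
$$\alpha^\star=\frac{\mathbb E\,\omega^2}{\operatorname{Var}(\omega)}=1+\frac{(\Delta^{-1}+\mathbb E s^{-2})^2}{\operatorname{Var}(s^{-2})}.\tag{2}$$
We show that the threshold is $n=\alpha^\star d$, although the scales are hidden and all of $\Sigma$ is unknown.

**Main contributions.**

- **(Lower bound)** We construct well-conditioned mixtures that no method clusters better than chance when $n/d<\alpha^\star$. This holds in an explicit range of $\Delta$, which contains all small $\Delta$. For every $\Delta$, polynomial tests of degree $cn$ fail below $\alpha^\star$. We also show that the unconditional statement is false for large $\Delta$.
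- **(Matching algorithm)** One generalized eigenvalue problem clusters better than chance whenever $n/d>\alpha^\star$. It has no tuning parameter and allows any condition number.
- **(Convex relaxations)** For a general class of losses, the semidefinite relaxation of CURE has a sharp transition at $\rho^2(n/d-1)=\alpha^\star-1$. Here $\rho\le1$ is a correlation coefficient obtained from a one-dimensional variational problem.

Section 2 gives the model and methods, Section 3 the results, Section 4 two examples and Section 5 the limitations. Complete proofs are in the appendices.

**Related work.** For Gaussian noise, efficient methods are known at $n=\tilde\Omega(d^2)$, with evidence that this is necessary [DDW21, DKPP24]. The noiseless case is an exception [ZSWB22]. For leptokurtic noise the closest result is [WYD20], and we know of no earlier exact threshold. Sharp thresholds for Gaussian mixtures with known covariance appear in [BMV+18].

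Our algorithm compares two scatter matrices, as in invariant coordinate selection [TCDO09] and isotropic PCA [BV08]. That leave-one-out quadratic forms reveal the scales is familiar from robust scatter estimation [CPS15]. The form of our weights comes from optimal spectral methods for phase retrieval [MM19, LAL19, MKLZ20]. Formula (2) parallels the thresholds for orthogonal designs studied in [DMM20, MKLZ20, ZJVM26]. Those works have an observed response and a rotation-invariant design. Here there is no response, and the signal makes the design itself non-Gaussian. Our lower bound combines the hidden-direction construction [DKS17], the second moment method [BMV+18, MM19] and the low-degree method [KWB19].

The Max-Cut relaxation for clustering is studied in [FPB17, DDW21]. The affine-invariant guarantees of [FPB17] need $n\gtrsim d^2$. Our analysis follows the primal and dual witness strategy used for spiked Wigner matrices in [MS16]; see also [JMR16]. Zero loss in the relaxation means fitting an ellipsoid to the data, a problem studied at the scale $n\asymp d^2$ in [MK23, MW26, CPTX26, KS26].

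**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\bar X_i=(1,X_i)$. "With high probability" (whp) means with probability tending to one, and random $o(1)$ terms vanish in probability. Positive constants $c,C$ may change from line to line and never depend on $n$ or $d$.

## 2 Problem setup

### 2.1 Scale mixture model

**Model 1.** The samples are i.i.d. from (1), with $Z_i\mid s_i\sim N(0,s_i^2I_d)$ and $(s_i,Z_i)$ independent of $Y_i$. The law $\nu$ of $s$ is fixed, is not a point mass, is supported in $[s_-,s_+]\subset(0,\infty)$, and has $\mathbb Es^2=1$. The number $\Delta=\mu^\top\Sigma^{-1}\mu>0$ is fixed. We let $d\to\infty$ and $n/d\to\alpha\in(1,\infty)$, and put $\theta=1-1/\alpha$.

By Schoenberg's theorem [Sch38], spherical noise whose one-dimensional marginal does not depend on $d$ is a Gaussian scale mixture. It is sub-Gaussian exactly when $s$ is bounded, and its excess kurtosis is $3\operatorname{Var}(s^2)$. For a fixed marginal, our only addition to the noise assumptions of [WYD20] is therefore $s_->0$.

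The error of a classifier $\varphi:\mathbb R^d\to\{\pm1\}$ on a fresh sample is
$$\mathcal R(\varphi)=\min_{\sigma=\pm1}\mathbb P(\sigma\varphi(X)\ne Y).$$
A procedure *clusters weakly* if its output satisfies $\mathcal R\le\frac12-c$ whp for some $c>0$.

### 2.2 A spectral algorithm

The algorithm uses $\lceil\sqrt n\rceil$ additional samples with mean $\tilde X$. This does not change the limiting ratio $\alpha$.

**Algorithm 1.**

1. Compute $\hat s_i^2=\bar X_i^\top\big(\sum_{j\ne i}\bar X_j\bar X_j^\top\big)^{-1}\bar X_i$ for $i\in[n]$.
2. Using empirical moments, set $1/\hat\delta=\sqrt{n/d-1}\,\operatorname{sd}(\hat s^{-2})-\operatorname{mean}(\hat s^{-2})$. If this is not positive, return any classifier.
3. Form $B_0=\sum_i\bar X_i\bar X_i^\top/\hat s_i^2$ and $B_1=\sum_i\bar X_i\bar X_i^\top/(\hat s_i^2+\hat\delta)$. Let $E$ be the span of the two leading eigenvectors of $B_1^{-1}B_0$.
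4. Choose a nonzero $\hat\gamma\in E$ with $\hat\gamma^\top(1,\tilde X)=0$. Return $x\mapsto\operatorname{sgn}(\hat\gamma^\top(1,x))$.

If $h_i$ is the leverage score of $\bar X_i$, then $\hat s_i^2=h_i/(1-h_i)$. So the cost is $O(nd^2)$ operations and one eigendecomposition. Two eigenvectors are needed because the constant classifier also creates an outlying eigenvalue. Step 4 removes that direction.

### 2.3 Convex relaxations of CURE

Suppose $\mu_0=0$. Writing $f(x)=\ell(x^2)$ and replacing $\beta\beta^\top$ by a positive semidefinite matrix gives
$$\min_{M\succeq0}F_n(M),\qquad F_n(M)=\frac1n\sum_{i=1}^n\ell(X_i^\top MX_i).\tag{3}$$
We call $\ell$ *admissible* if it is continuous on $[0,\infty)$, is $C^2$ with $\ell''>0$ on $(0,\infty)$, has $\ell(1)=\ell'(1)=0$, and has $\ell''$ bounded on $[1,\infty)$. There are two main examples.

- The *quartic loss* $\ell(x)=(x-1)^2/4$ is the unclipped loss of [WYD20].
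- The *Max-Cut loss* $\ell(x)=(\sqrt x-1)^2$ makes (3) equivalent to the Goemans–Williamson relaxation for clustering [FPB17, Section 2].

A solution $\hat M$ is *rounded* by drawing $\beta\sim N(0,\hat M)$ and returning $x\mapsto\operatorname{sgn}(\beta^\top x)$.

The behavior of (3) is governed by a problem over functions $r(s)\ge0$:
$$F^\star=\min\big\{\mathbb E\,\ell(s^2r(s)^2):\ \alpha\operatorname{Var}(r)\le\mathbb Er^2<\infty\big\}.\tag{4}$$
We study it for $\alpha>\alpha_0:=\mathbb Es^{-2}/\operatorname{Var}(1/s)$, which excludes the trivial solution $r=1/s$. The minimizer $r^\star$ is then unique (Lemma 1), and we define
$$\rho=\operatorname{Corr}(r^\star(s),s^{-2}).$$
This number depends on $\ell,\nu,\alpha$ but not on $\Delta$.

## 3 Theoretical analysis

### 3.1 Main results

Put $b=1-\mathbb E\omega/\mathbb E\omega^2\in(0,1)$. Our hard instance draws $u$ uniformly from the unit sphere and sets
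$$\mu_0=0,\qquad \mu=\sqrt{(1-b)\Delta}\;u,\qquad\Sigma=I-b\,uu^\top.\tag{5}$$
Let $\mathbb P$ be the resulting law of $(X_i,s_i)_{i\le n}$. Let $\mathbb Q$ be their law with a single cluster, that is, with $\mu_0=\mu=0$ and $\Sigma=I$.

**Theorem 1 (Lower bound).** *Consider Model 1 with the prior (5), and let $\alpha<\alpha^\star$.*

*(a) Suppose that*
$$b\le1/3\qquad\text{and}\qquad\alpha^\star b^4\le1/2.\tag{6}$$
*Then every classifier $\hat\varphi$ computed from $(X_i,s_i)_{i\le n}$, with knowledge of $\nu$ and $\Delta$, satisfies $\mathbb E\,\mathcal R(\hat\varphi)\to1/2$.*

*(b) For every $\Delta>0$ there are $c,C>0$ with the following property for large $n$. If $p$ is a polynomial of degree at most $cn$ in $X_1,\dots,X_n$, whose coefficients are arbitrary functions of $s_1,\dots,s_n$, then $|\mathbb E_{\mathbb P}\,p|\le C(\mathbb E_{\mathbb Q}\,p^2)^{1/2}$.*

For each $\nu$, condition (6) holds for all small $\Delta$, because $b\le\Delta/s_-^2$ and $\alpha^\star=O(\Delta^{-2})$. Under (6), the condition number of $\Sigma$ is at most $3/2$.

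Part (b) is the standard low-degree evidence that no efficient test distinguishes $\mathbb P$ from $\mathbb Q$ with vanishing error. Weak clustering by a linear classifier would give such a test. Indeed, its unit normal $\beta$ must satisfy $|\beta^\top u|\ge c$. On fresh samples, $(\beta^\top X/s)^2$ has mean $1-(\beta^\top u)^2/\alpha^\star$ under (5) and mean $1$ under $\mathbb Q$.

**Theorem 2 (Matching algorithm).** *Under Model 1, if $\alpha>\alpha^\star$, then Algorithm 1 clusters weakly, uniformly over all $\mu_0,\mu$ and $\Sigma\succ0$ with $\mu^\top\Sigma^{-1}\mu=\Delta$.*

Under (6), then, $\alpha^\star$ is the exact threshold both with and without limits on computation. A rank-one uncertainty in $\Sigma$ costs as many samples as complete ignorance of $\Sigma$, $\mu_0$, $\nu$ and the scales.

Some restriction on $\Delta$ in Theorem 1(a) is necessary. We always have $\alpha^\star>\mathbb Es^{-4}/\operatorname{Var}(s^{-2})>1$, whereas exhaustive search can succeed at ratios arbitrarily close to $1$.

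**Proposition 1.** *Let $\mu_0=0$ and $\alpha>1$. If $\Delta$ is large enough in terms of $\alpha$ and $\nu$, then any global minimizer of $\sum_i(|\beta^\top X_i|-1)^2$ gives a linear classifier that clusters weakly.*

**Theorem 3 (Threshold of the relaxation).** *Consider Model 1 with $\mu_0=0$, an admissible loss and $\alpha>\alpha_0$. Let $\hat M$ be any solution of (3).*

*(a) If $\rho^2(\alpha-1)>\alpha^\star-1$, then whp $\mu^\top\hat M\mu\ge c$, and the error of the rounded classifier, averaged over the rounding, is at most $\frac12-c$.*

*(b) If $\rho^2(\alpha-1)<\alpha^\star-1$, then $\mu^\top\hat M\mu\to0$ and the error of the rounded classifier tends to $\frac12$, both in probability.*

**Corollary 1.** *Cases (a) and (b) correspond to $\Delta>\Delta_\ell(\alpha)$ and $\Delta<\Delta_\ell(\alpha)$, for some $\Delta_\ell(\alpha)\in(0,\infty)$. Moreover:*

1. *$\Delta_\ell(\alpha)=O(\alpha^{-1/2})$ as $\alpha\to\infty$. So every admissible relaxation works with $O(d)$ samples for every $\Delta$.*
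2. *If $s$ takes two values, then $\rho=1$. For every admissible loss, the transition within $\alpha>\alpha_0$ is then at $\alpha=\alpha^\star$.*
3. *If $\nu$ has at least four support points, then $\rho<1$ for the quartic and Max-Cut losses. There is then an interval of values of $\Delta$ on which Algorithm 1 succeeds and the relaxation fails.*

### 3.2 Sketch of proof

Theorem 1 rests on a closed formula for the correlation between two likelihood ratios. The value of $b$ in (5) minimizes its quadratic term.

The procedures in the other results are equivariant. We may therefore use the *canonical form* $\mu_0=0$, $\Sigma=I$, $\mu=\sqrt\Delta\,e_1$. Then
$$\bar X_i/s_i=(1/s_i,\ v_i,\ g_i),\qquad v_i=\sqrt\Delta\,Y_i/s_i+\xi_i,$$
where $\xi_i\sim N(0,1)$, $g_i\sim N(0,I_{d-1})$, $Y_i$ and $s_i$ are independent. Write $\gamma=(t,\gamma_\perp)$ with $t=(t_0,t_1)\in\mathbb R^2$. For a positive continuous function $w$ on $[s_-,s_+]$, define
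$$Q_w(\gamma)=\frac1n\sum_{i=1}^n\Big(\frac1{w(s_i)}-1\Big)\frac{(\gamma^\top\bar X_i)^2}{s_i^2},\qquad \Gamma_0=\mathbb E\frac{w-1}{s^2},\qquad\Gamma_1=\mathbb E[(w-1)\omega].$$
Call $w$ *critical* if $\mathbb Ew=\mathbb Ew^2=\theta$. In that case $\Gamma_1=\Delta\Gamma_0-1/\alpha$.

**Proposition 2.** *Fix $\varepsilon>0$.*

*(i) With probability at least $1-Ce^{-cn}$, for all $\gamma$,*
$$Q_w(\gamma)\ge-\Gamma_0t_0^2-\Gamma_1t_1^2+(\theta-\mathbb Ew)\|\gamma_\perp\|^2-\varepsilon\|\gamma\|^2 .$$

*(ii) If $w$ is critical, then whp there is a linear map $t\mapsto\gamma(t)=(t,\gamma_\perp(t))$ of norm at most $C$ such that*
$$Q_w(\gamma(t))\le-\Gamma_0t_0^2-\Gamma_1t_1^2+\varepsilon\|t\|^2\ \text{ for all }t,\qquad \frac1n\sum_i\big(\gamma(0,1)^\top\bar X_i\big)^4\le C .$$

*(iii) If $w$ is critical, then whp there is $M\succeq0$ with $\max_i|g_i^\top Mg_i-w(s_i)^2|\le\varepsilon$.*

For critical $w$, a direction on which $Q_w$ is substantially negative must therefore overlap the intercept or the signal. Algorithm 1 uses the critical weight proportional to $1+\delta/s^2$. The relaxation selects its own critical weight, proportional to $r^\star$. Part (i) is then a dual certificate, and parts (ii) and (iii) give primal witnesses. In both cases success is decided by the sign of $\Gamma_1$.

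## 4 Examples

**A threshold of exactly $65d$.** Let $s^2$ be uniform on $\{\frac12,\frac32\}$ and let $\Delta=\frac14$. Then $\mathbb Es^{-2}=\frac43$ and $\operatorname{Var}(s^{-2})=\frac49$, so $\alpha^\star=65$. Also $b=17/65$ and $\alpha^\star b^4=17^4/65^3<0.31$, so (6) holds. Finally, $\alpha_0=8+4\sqrt3<65$.

With $64.9\,d$ samples, no method beats chance on (5). With $65.1\,d$ samples, Algorithm 1 does so for every $\Sigma$. For centered data, so does the Max-Cut relaxation.

**Small excess kurtosis need not be costly.** Let $s^2=\epsilon$ with probability $\epsilon$, and $s^2=1+\epsilon$ otherwise. The excess kurtosis is $3\epsilon(1-\epsilon)$, while
$$\mathbb Es^{-2}=\frac2{1+\epsilon},\qquad\operatorname{Var}(s^{-2})=\frac{1-\epsilon}{\epsilon(1+\epsilon)^2}.$$
For fixed $\Delta$ and $\epsilon\to0$, the kurtosis tends to the Gaussian value, yet $\alpha^\star\to1$.

## 5 Discussion

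The ratio $\alpha^\star$ marks the limit on improving the sample requirement of [WYD20]. This is unconditional under (6). For other $\Delta$ we have proved only a low-degree lower bound, which is evidence of hardness and not a proof of it. Proposition 1 shows that a gap opens at large $\Delta$, and we have not located where it opens.

Our results concern the onset of nontrivial accuracy. They do not give the optimal error above the threshold. Theorem 3 also assumes a known center, whereas Theorem 2 does not.

## Appendix A. Proof of Theorem 1

**Step 1: correlations of likelihood ratios.** Put $A=(1-b)\Delta/s^2$. Given $(u,s)$ and $Y=y$, the vector $x=X/s$ is standard Gaussian on $u^\perp$ and independently $N(y\sqrt A,1-b)$ along $u$. Let $h_k$ be the orthonormal Hermite polynomials. For $\xi\sim N(0,1)$ we have $\mathbb Eh_k(\sqrt b\,z+\sqrt{1-b}\,\xi)=b^{k/2}h_k(z)$. Hence the density of $x$ relative to $N(0,I)$ is
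$$L_{u,y}(s,x)=\sum_{k\ge0}y^kb^{k/2}h_k\big(\sqrt{A/b}\big)\,h_k(u^\top x).$$

Let $L_u^\pm=(L_{u,1}\pm L_{u,-1})/2$, $q=u^\top u'$ and $\tilde A=A/(1-q^2b^2)$. We use the identity $\mathbb Eh_j(u^\top x)h_k(u'^\top x)=q^k\mathbf 1_{j=k}$ and Mehler's formula $\sum_kt^kh_k(z)^2=(1-t^2)^{-1/2}e^{z^2t/(1+t)}$. They give
$$K_s(q):=\mathbb E_{x\sim N(0,I)}[L_u^+L_{u'}^+]=\frac{e^{-q^2b\tilde A}\cosh(q\tilde A)}{\sqrt{1-q^2b^2}}.\tag{7}$$
The same formula with $\sinh$ in place of $\cosh$ gives $\mathbb E_x[L_u^-L_{u'}^-]$. Since $b<1$ and $A$ is bounded,
$$|\mathbb E_x[L_u^-L_{u'}^-]|\le C|q|.\tag{8}$$
Finally, $A-b=(1-b)\omega-1$, so the choice of $b$ yields
$$\mathbb E(A-b)^2=1/\alpha^\star,\qquad\mathbb E(A-b)=-1/\alpha^\star.\tag{9}$$

**Step 2: a bound for all overlaps.** We claim that (6) implies
$$2\alpha^\star\,\mathbb E\log K_s(q)\le-\log(1-q^2),\qquad|q|<1.\tag{10}$$
Apply $\log\cosh z\le z^2/2$ and $-\log(1-z)\le z+z^2/(2(1-z))$ to (7). This gives
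$$2\log K_s(q)\le q^2(\tilde A-b)^2+\frac{q^4b^4}{2(1-q^2b^2)}.$$
Write $\tilde A=(1+\eta)A$ with $\eta=q^2b^2/(1-q^2b^2)$. By (9), $\mathbb E[(A-b)A]=(1-b)/\alpha^\star$ and $\mathbb EA^2\le b^2+1/\alpha^\star$. Therefore
$$2\alpha^\star\mathbb E\log K_s(q)\le q^2\big[1+2\eta(1-b)+\eta^2(1+\alpha^\star b^2)\big]+\frac{q^4\alpha^\star b^4}{2(1-b^2)}.$$
Under (6),
$$2\eta(1-b)\le\frac{2q^2b^2}{1+b}\le\frac{q^2}6,\qquad \eta^2(1+\alpha^\star b^2)\le\frac{81}{64}\Big(\frac1{81}+\frac1{18}\Big)q^4\le\frac{q^4}3,\qquad\frac{\alpha^\star b^4}{2(1-b^2)}\le\frac9{32}.$$
Since $\frac16+\frac9{32}<\frac12$, the total is at most $q^2+q^4/2+q^6/3\le-\log(1-q^2)$.

**Step 3: posterior samples are nearly orthogonal.** For independent uniform $u,u'$, the overlap $q$ has density at most $\sqrt d\,(1-q^2)^{(d-3)/2}$. The function $\log K_s(q)$ is continuous on the compact set $[s_-,s_+]\times[-1,1]$, so its empirical mean over the $s_i$ converges uniformly in $q$. By (10) and $\alpha<\alpha^\star$, for each $\varepsilon\in(0,1)$,
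$$J_n:=\mathbb E_q\Big[\mathbf 1_{|q|>\varepsilon}\prod_iK_{s_i}(q)\Big]\le2\sqrt d\;e^{o(n)}(1-\varepsilon^2)^{(d-3-n/\alpha^\star)/2}\to0$$
in probability.

Condition on the scales. Let $\mathcal L_u=\prod_iL_u^+(s_i,x_i)$ and $\mathcal L=\mathbb E_u\mathcal L_u$. The probability that two independent posterior draws have $|q|>\varepsilon$ equals
$$\mathbb E_{\mathbb Q}\Big[\mathcal L^{-1}\,\mathbb E_{u,u'}\big(\mathcal L_u\mathcal L_{u'}\mathbf 1_{|q|>\varepsilon}\big)\Big].$$
The integrand is at most $\mathcal L$. Splitting according to whether $\mathcal L<\lambda$ bounds this expression by $\lambda+J_n/\lambda$, for any $\lambda>0$. Hence the overlap of two posterior draws tends to zero in probability.

**Step 4: proof of (a).** View $\hat\varphi(sx)$ as a unit vector in $L^2(\nu\otimes N(0,I))$. Then $1-2\mathcal R(\hat\varphi)=|\langle\hat\varphi,L_u^-\rangle|$. Given the data, $\hat\varphi$ is independent of $u$. Bounding the operator norm by the Hilbert–Schmidt norm and using (8),
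$$\mathbb E_{\rm post}\langle\hat\varphi,L_u^-\rangle^2\le\big\|\mathbb E_{\rm post}\,L_u^-\otimes L_u^-\big\|_{\rm HS}=\big(\mathbb E_{\rm post}\langle L_u^-,L_{u'}^-\rangle^2\big)^{1/2}\le C(\mathbb E_{\rm post}\,q^2)^{1/2}.$$
By Step 3, the right side has vanishing expectation.

**Step 5: proof of (b).** Let $K(q)=\mathbb E_sK_s(q)$. This is an even power series with nonnegative coefficients. By (7) and (9), $K(q)=1+q^2/(2\alpha^\star)+O(q^4)$.

Expand $\mathcal L$ in Hermite polynomials given the scales. Its projection onto polynomials of degree at most $D$ has squared $L^2(\mathbb Q)$ norm $\mathbb E_q[K^n]_{\le D}(q)$, where the brackets truncate the power series at degree $D$. By Cauchy–Schwarz, it suffices to bound this quantity.

Since $\alpha<\alpha^\star$, there are $q_0,\lambda\in(0,1)$ such that $K(q)^n\le e^{\lambda dq^2/2}$ for $|q|\le q_0$ and large $n$. The region $|q|\le q_0$ contributes at most
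$$\sqrt d\int_{\mathbb R}e^{-((1-\lambda)d-3)q^2/2}\,dq=O(1).$$
For $|q|>q_0$ we have $[K^n]_{\le D}(q)\le q_0^{-D}K(q_0)^n$. That region contributes at most $2\sqrt d\,q_0^{-D}e^{-((1-\lambda)d-3)q_0^2/2}$. This vanishes when $D\le cn$ with $c$ small. ∎

## Appendix B. Proof of Proposition 2

We use Lemmas 2 and 3 from Appendix F. Let $a=1/w-1$, $a_i=a(s_i)$ and $\Lambda=\operatorname{diag}(a_i)$. Let $G$ have rows $g_i$, and let $V$ have rows $V_i=(1/s_i,v_i)$. Then
$$nQ_w(\gamma)=(Vt+G\gamma_\perp)^\top\Lambda(Vt+G\gamma_\perp),\qquad\mathbb E[V_iV_i^\top\mid s_i]=\operatorname{diag}(s_i^{-2},\omega(s_i)).$$
Except with exponentially small probability, $\|V\|+\|G\|\le C\sqrt n$.

**(i)** Condition on $V$ and apply Lemma 2 with $z=Vt$, for each $t$ in a fine net of the unit disc. The net has constant size. By Bernstein's inequality, except with exponentially small probability, the following hold up to an arbitrarily small constant error:
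$$\frac1n\sum_i(1-w(s_i))V_iV_i^\top\approx-\operatorname{diag}(\Gamma_0,\Gamma_1),\qquad \frac1n\Big(\sum_i(1-w(s_i))-(d-1)\Big)\approx\theta-\mathbb Ew .$$
Both sides of the claim are $O(1)$-Lipschitz in $t$ for bounded $\gamma$. So it holds on the unit sphere, and then everywhere by homogeneity.

**(iii)** Take $R$ and $m_\eta$ from Lemma 3, and put $M=R^2/\operatorname{tr}R^2$. As $\eta\to0$, $(1+am_\eta)^{-2}\to w^2$ uniformly. A small fixed $\eta$ therefore suffices.

**(ii)** Put $\gamma_\perp(t)=-RG^\top\Lambda Vt$. This map has bounded norm whp. Completing the square gives
$$nQ_w(\gamma(t))+\eta n\|\gamma_\perp(t)\|^2=t^\top V^\top NVt,\qquad N=\Lambda-\Lambda GRG^\top\Lambda .$$
By Lemma 3, $\|N\|\le C$ whp, and $N_{ii}=a_i/(1+a_im_\eta)+o(1)$ uniformly in $i$.

Multiplying the $g_i$ by independent random signs $\sigma_i$ preserves the law of $(G,V)$. It leaves $R$ unchanged and replaces $N_{ij}$ by $\sigma_i\sigma_jN_{ij}$. On $\{\|N\|\le C\}$, the entries of $\sum_{i\ne j}N_{ij}V_iV_j^\top$ therefore have second moment $O(n)$, because $\|N\|_F^2=O(n)$. Hence
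$$\frac1nV^\top NV\to\mathbb E\Big[\frac{a}{1+am_\eta}\operatorname{diag}(s^{-2},\omega)\Big].$$
Since $a/(1+a)=1-w$, this limit tends to $-\operatorname{diag}(\Gamma_0,\Gamma_1)$ as $\eta\to0$. A small fixed $\eta$ gives the bound on $Q_w$.

Finally, the numbers $\gamma(0,1)^\top\bar X_i/s_i$ are the entries of $Pv$, where $P=I-GRG^\top\Lambda$ has bounded norm whp. Given $G$ and the scales, the $v_i$ are independent, centered and sub-Gaussian. So $\mathbb E\|Pv\|_4^4\le Cn$. The function $\|Pv\|_4$ is convex and $O(1)$-Lipschitz in $(Y_i,\xi_i)_i$, so its variance is $O(1)$ by the convex Poincaré inequality [BLM13, Chapter 3]. Thus $\|Pv\|_4\le Cn^{1/4}$ whp. ∎

Taking $w\equiv\theta/2$ in (i) shows that, with probability at least $1-Ce^{-cn}$,
$$cnI\preceq S:=\sum_i\bar X_i\bar X_i^\top\preceq CnI.\tag{11}$$

## Appendix C. Proof of Theorem 2

We work in the canonical form.

**Step 1: the scales.** By a union bound, (11) holds whp for all the matrices $S_i=S-\bar X_i\bar X_i^\top$. We have $\max_i|v_i|=O(\sqrt{\log n})$ and $\max_i\|g_i\|=O(\sqrt n)$ whp. So the terms of $\bar X_i^\top S_i^{-1}\bar X_i$ that involve the first two coordinates are $o(1)$, uniformly in $i$.

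The Hanson–Wright inequality [RV13] for $g_i$ then gives $\hat s_i^2=s_i^2\operatorname{tr}S_i^{-1}+o(1)$ uniformly. The matrix $S_i^{-1}-S^{-1}$ has rank one and norm $O(1/n)$. With $\zeta=\operatorname{tr}S^{-1}\in[c,C]$, we obtain
$$\max_i|\hat s_i^2-\zeta s_i^2|\to0 .$$

**Step 2: the weight.** Define $\delta$ by $1/\delta=\sqrt{(\alpha-1)\operatorname{Var}(s^{-2})}-\mathbb Es^{-2}$. By (2), $\alpha>\alpha^\star$ is equivalent to $0<\delta<\Delta$. Step 1 gives $\hat\delta=\zeta\delta+o(1)$.

Set $\kappa=\mathbb E(1+\delta/s^2)/\theta$ and $w=(1+\delta/s^2)/\kappa$. Then $\mathbb Ew=\theta$ and $\operatorname{Var}(w)=\theta^2/(\alpha-1)$, so $w$ is critical. The identity $\mathbb E[(w-1)w]=0$ reads $\delta\Gamma_0=1/\alpha$. Consequently
$$\Gamma_0=\frac1{\alpha\delta}>0,\qquad\Gamma_1=\frac1\alpha\Big(\frac\Delta\delta-1\Big)>0 .$$

**Step 3: the eigenspace.** We have $(1/w-1)/s^2=\kappa/(s^2+\delta)-1/s^2$. By Steps 1 and 2 and (11), uniformly in $\gamma$,
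$$Q_w(\gamma)=\frac\zeta n\,\gamma^\top(\kappa B_1-B_0)\gamma+o(1)\|\gamma\|^2,\qquad cnI\preceq B_1\preceq CnI .$$
Proposition 2(ii) gives a two-dimensional subspace on which $Q_w(\gamma)\le-c\|\gamma\|^2$. By the Courant–Fischer theorem, the two largest eigenvalues of $B_1^{-1}B_0$ exceed $\kappa+c$.

It follows that $Q_w(\gamma)\le-c\|\gamma\|^2$ on all of $E$. Proposition 2(i) then gives $t_0^2+t_1^2\ge c\|\gamma\|^2$ for every $\gamma\in E$.

**Step 4: the classifier.** The vector $\tilde X$ is independent of $E$, has mean zero, and has covariance of norm $O(n^{-1/2})$. So the projection of $(0,\tilde X)$ onto the two-dimensional space $E$ is $o(1)$.

Normalize $\|\hat\gamma\|=1$. The constraint $\hat\gamma^\top(1,\tilde X)=0$ forces $\hat t_0=o(1)$, and hence $|\hat t_1|\ge c$ whp. With $\Phi$ the standard normal distribution function,
$$\mathcal R\le\Phi\Big(-\frac{\sqrt\Delta\,|\hat t_1|-|\hat t_0|}{s_+}\Big)\le\frac12-c .\qquad∎$$

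## Appendix D. Proofs of Theorem 3 and Corollary 1

Convexity and $\ell'(2)>0$ give $\ell(x)\ge cx-C$, which we use twice below.

**Lemma 1.** *For $\alpha>\alpha_0$, problem (4) has a unique minimizer $r^\star$, which can be taken positive and continuous on $[s_-,s_+]$. Also $0<F^\star<\ell(0)$. The weight $w=\theta r^\star/\mathbb Er^\star$ is critical. Put $k=(\mathbb Er^\star/\theta)^2$ and $\chi=s^2r^{\star2}=ks^2w^2$. Then for some $\tau>0$,*
$$s^2\ell'(\chi)=\tau(1/w-1).\tag{12}$$

*Proof.* In the variable $T=r^2$, the objective is strictly convex. The constraint is $\mathbb ET-(\mathbb E\sqrt T)^2/\theta\le0$, and its left side is convex.

A minimizing sequence is bounded in $L^1$. By Komlós's theorem, the Cesàro means of a subsequence converge almost surely. These means are still feasible and minimizing, and their square roots are uniformly integrable. By Fatou's lemma, the limit $T^\star$ is feasible and optimal. It is unique by strict convexity.

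The only function with zero loss is $T=s^{-2}$, which is infeasible for $\alpha>\alpha_0$. So $F^\star>0$. Small positive constants are strictly feasible and have loss below $\ell(0)$. So $F^\star<\ell(0)$ and $\bar r:=\mathbb Er^\star>0$.

By Slater's condition, $T^\star$ minimizes $\mathbb E\ell(s^2T)+\tau[\mathbb ET-(\mathbb E\sqrt T)^2/\theta]$ for some $\tau\ge0$. Since $F^\star>0$, we have $\tau>0$ and the constraint is active. This says that $\mathbb Ew^2=\mathbb Ew=\theta$.

Now $-(\mathbb E\sqrt T)^2\le\bar r^2-2\bar r\,\mathbb E\sqrt T$, with equality at $T^\star$. Thus $T^\star$ also minimizes
$$\mathbb E\big[\ell(s^2T)+\tau T-2\tau\bar r\sqrt T/\theta\big].$$
For each $s$, the integrand has a unique minimizer, which is positive and continuous in $s$. Its first-order condition is (12). ∎

**The sign of $\Gamma_1$.** By (12), $w-1$ and $1-\chi$ have the same sign. Therefore
$$w>1\ \Rightarrow\ ks^2<\chi<1,\qquad\qquad w<1\ \Rightarrow\ 1<\chi<ks^2.\tag{13}$$
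Both cases have positive probability, because $\mathbb Ew<1$ and $\mathbb E[w(w-1)]=0$. The latter identity also gives
$$\Gamma_0=\mathbb E\big[(w-1)(s^{-2}-kw)\big]=\mathbb E\frac{(w-1)(1-\chi)}{s^2}+k\,\mathbb E[w(w-1)^2]>0.\tag{14}$$
In particular $\operatorname{Cov}(w,s^{-2})=\Gamma_0+\mathbb Es^{-2}/\alpha>0$, so $\rho>0$.

We have $\operatorname{Var}(w)=(\alpha-1)/\alpha^2$ and $\operatorname{Var}(\omega)=(\mathbb E\omega)^2/(\alpha^\star-1)$. Hence
$$\Gamma_1=\operatorname{Cov}(w,\omega)-\frac{\mathbb E\omega}\alpha=\frac{\mathbb E\omega}\alpha\Big(\rho\sqrt{\frac{\alpha-1}{\alpha^\star-1}}-1\Big).\tag{15}$$
So cases (a) and (b) of Theorem 3 are $\Gamma_1>0$ and $\Gamma_1<0$.

### D.1 Proof of Theorem 3

In the canonical form, $\mu^\top M\mu=\Delta M_{11}$. Write $\chi_i=\chi(s_i)$.

**Step 1: a lower bound on the objective.** By convexity,
$$F_n(M)\ge\frac1n\sum_i\big[\ell(\chi_i)-\chi_i\ell'(\chi_i)\big]+\frac1n\sum_i\ell'(\chi_i)X_i^\top MX_i .$$
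By (12), $\mathbb E[\chi\ell'(\chi)]=\tau k\,\mathbb E(w-w^2)=0$. So the first average tends to $F^\star$. If $M=\sum_j\beta_j\beta_j^\top$, the second average equals $\tau\sum_jQ_w(0,\beta_j)$. Proposition 2(i) gives, uniformly over $M\succeq0$,
$$F_n(M)\ge F^\star-\tau\Gamma_1M_{11}-o(1)(1+\operatorname{tr}M).\tag{16}$$

**Step 2: an uninformative witness.** Multiply the matrix in Proposition 2(iii) by $k$, and add a zero first row and column. The result $M_0$ satisfies $\max_i|X_i^\top M_0X_i-\chi_i|\le C\varepsilon$, with $C$ independent of $\varepsilon$. As $\varepsilon$ is arbitrary,
$$F_n(\hat M)\le F^\star+o(1).\tag{17}$$
By Jensen's inequality, $F_n(\hat M)\ge\ell\big(\frac1n\sum_iX_i^\top\hat MX_i\big)$. Together with (11), $F^\star<\ell(0)$ and $\ell(x)\ge cx-C$, this shows that $c\le\operatorname{tr}\hat M\le C$ whp.

**Step 3: the overlap.** If $\Gamma_1<0$, then (16) and (17) give $\hat M_{11}\to0$.

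Suppose $\Gamma_1>0$. Apply Proposition 2(ii) with accuracy $\Gamma_1/2$, and write $\gamma(0,1)=(0,\beta_*)$. Then
$$\frac1n\sum_i\ell'(\chi_i)(\beta_*^\top X_i)^2\le-\frac{\tau\Gamma_1}2,\qquad\frac1n\sum_i(\beta_*^\top X_i)^4\le C .$$
The function $\ell''$ is bounded on $[\frac12\min\chi,\infty)$. For small $\varepsilon$ and any $\lambda>0$, Taylor expansion around the $\chi_i$ gives
$$F_n(M_0+\lambda\beta_*\beta_*^\top)\le F^\star-\lambda\tau\Gamma_1/2+C\lambda^2+C\varepsilon+o(1),$$
with $C$ independent of $\lambda$ and $\varepsilon$. Choose $\lambda$ small and then $\varepsilon$ smaller. We get $F_n(\hat M)\le F^\star-c$ whp, and (16) forces $\hat M_{11}\ge c$.

**Step 4: rounding.** The classifier $\operatorname{sgn}(\beta^\top x)$ has error $\mathbb E_s\Phi\big(-\sqrt\Delta\,|\beta_1|/(s\|\beta\|)\big)\le\frac12$.

In case (a), with probability at least $0.2$ over the rounding, both $\beta_1^2\ge\hat M_{11}$ and $\|\beta\|^2\le10\operatorname{tr}\hat M$ hold. The average error is thus at most $\frac12-c$.

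In case (b), $\beta_1\to0$. Also $\mathbb Ee^{-\lambda\|\beta\|^2}\le(1+2\lambda\operatorname{tr}\hat M)^{-1/2}$ for all $\lambda>0$, so $1/\|\beta\|$ is bounded in probability. The error tends to $\frac12$. ∎

### D.2 Proof of Corollary 1

Since $\Gamma_1=\Delta\Gamma_0-1/\alpha$, (14) shows that we can take $\Delta_\ell(\alpha)=1/(\alpha\Gamma_0)\in(0,\infty)$.

**Part 1.** By (13), $s_+^{-2}<k<s_-^{-2}$, and $\chi$ lies between $1$ and $ks^2$. So $\chi$ and $w$ stay in a compact subset of $(0,\infty)$ that does not depend on $\alpha$. On this set, (12) gives $|w-1|\asymp|\chi-1|/\tau$, and $\ell(\chi)\lesssim(\chi-1)^2$. By (14) and $\mathbb E(w-1)^2=1/\alpha$,
$$\Gamma_0\gtrsim\mathbb E\big[|w-1||\chi-1|\big]\asymp\big(\mathbb E(w-1)^2\,\mathbb E(\chi-1)^2\big)^{1/2}\gtrsim\sqrt{F^\star/\alpha}.$$
The value $F^\star$ is positive and nondecreasing in $\alpha$, which proves the claim.

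**Part 2.** On a two-point space, a positive correlation equals $1$.

**Part 3.** If $\rho=1$, then $w=c_0+c_1/s^2$ on the support of $\nu$, with $c_1>0$. For the quartic loss and $x=s^2$, (12) becomes
$$(c_0x+c_1)\big(k(c_0x+c_1)^2-x\big)=2\tau(x-c_0x-c_1).$$
This equation has degree at most three and fails at $x=0$, so it has at most three roots. For the Max-Cut loss, (12) becomes
$$c_0s^4-k^{-1/2}s^3+(c_1-\tau+\tau c_0)s^2+\tau c_1=0.$$
This has at most three positive roots by Descartes' rule of signs. So four support points force $\rho<1$.

By (15), $\alpha^\star=1+\rho^2(\alpha-1)<\alpha$ at $\Delta=\Delta_\ell(\alpha)$. By continuity, Theorem 2 also applies to slightly smaller $\Delta$. ∎

## Appendix E. Proof of Proposition 1

Use the canonical form and let $\Delta\ge1$. Constants in this proof do not depend on $\Delta$. Let $\hat\beta=(\hat\beta_1,\hat\beta_\perp)$ be a minimizer, and put $\hat z_i=\operatorname{sgn}(\hat\beta^\top X_i)/s_i$. Comparison with $\beta=e_1/\sqrt\Delta$ shows that whp
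$$\|\hat\beta_1v+G\hat\beta_\perp-\hat z\|\le C\sqrt{n/\Delta}.\tag{18}$$

Condition on $v$ and the scales. For each of the $2^n$ vectors $z=(\pm1/s_i)_i$,
$$\operatorname{dist}\big(z,\operatorname{span}(v,G)\big)^2=B_z\operatorname{dist}(z,\mathbb Rv)^2,\qquad B_z\sim\operatorname{Beta}\Big(\frac{n-d}2,\frac{d-1}2\Big).$$
The Beta density gives $\mathbb P(B_z\le x)\le C^nx^{(n-d)/2}$. By a union bound, $\min_zB_z\ge c$ whp. So (18) implies $\operatorname{dist}(\hat z,\mathbb Rv)\le C\sqrt{n/\Delta}$, and then $\operatorname{dist}(G\hat\beta_\perp,\mathbb Rv)\le C\sqrt{n/\Delta}$.

The projection of $G$ onto $v^\perp$ is an $(n-1)\times(d-1)$ Gaussian matrix, whose least singular value is at least $c\sqrt n$ whp. Hence $\|\hat\beta_\perp\|\le C/\sqrt\Delta$.

Finally, $\|\hat z\|\ge\sqrt n/s_+$ and $\|v\|\le C\sqrt{n\Delta}$ whp. For large $\Delta$, (18) therefore gives $|\hat\beta_1|\ge c/\sqrt\Delta$. Thus $|\hat\beta_1|\ge c\|\hat\beta\|$, which is weak clustering. ∎

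## Appendix F. Technical lemmas

We use Gordon's min–max inequality [Gor88] in the following form; see also [MiM21]. Let $G\in\mathbb R^{n\times p}$, $h\in\mathbb R^n$ and $h'\in\mathbb R^p$ have independent $N(0,1)$ entries. For a compact set $\mathcal S$ of pairs $(u,y)\in\mathbb R^p\times\mathbb R^n$ and a continuous function $\Psi(u,y,\lambda)$,
$$\mathbb P\Big(\min_{\mathcal S}\max_{\|\lambda\|=1}\{\lambda^\top Gu+\Psi\}\le0\Big)\le2\,\mathbb P\Big(\min_{\mathcal S}\max_{\|\lambda\|=1}\{\|u\|h^\top\lambda+h'^\top u+\Psi\}\le0\Big).$$

**Lemma 2.** *Fix $K\ge1$ and $\varepsilon>0$. Let $p\le n$, let $w_i\in[1/K,K]$ and $z\in\mathbb R^n$ be deterministic with $\|z\|^2\le Kn$, and put $a_i=1/w_i-1$. With probability at least $1-Ce^{-cn}$, all $\|u\|\le1$ satisfy*
$$\sum_ia_i(z+Gu)_i^2>\sum_i(1-w_i)z_i^2+\|u\|^2\Big(\sum_i(1-w_i)-p\Big)-\varepsilon n .\tag{19}$$

*Proof.* Let $\mathcal S$ be the compact set of pairs $(u,y)$ with $\|u\|\le1$ and $\|y\|\le(\sqrt K+3)\sqrt n$ for which $\sum_ia_iy_i^2$ is at most the right side of (19). We have $\|G\|\le3\sqrt n$ except with exponentially small probability. So it suffices to show that $\min_{\mathcal S}\|z+Gu-y\|>0$.

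Apply Gordon's inequality with $\Psi=\lambda^\top(z-y)$. If the auxiliary minimum is nonpositive, then some $(u,y)\in\mathcal S$ satisfies $\|y-x\|\le\|u\|\|h'\|$, where $x=z+\|u\|h$.

Minimizing over $y_i$ shows that $a_iy_i^2+(y_i-x_i)^2\ge(1-w_i)x_i^2$. Therefore
$$\sum_ia_iy_i^2\ge\sum_i(1-w_i)z_i^2+2\|u\|\sum_i(1-w_i)z_ih_i+\|u\|^2\Big(\sum_i(1-w_i)h_i^2-\|h'\|^2\Big).$$
Except with probability $Ce^{-cn}$, each of the three random sums is within $\varepsilon n/5$ of its mean. This contradicts $(u,y)\in\mathcal S$. ∎

**Lemma 3.** *Let $w$ be critical, $a=1/w-1$ and $a_i=a(s_i)$. For fixed $\eta>0$, put $H=\sum_ia_ig_ig_i^\top$ and $R=(H+\eta nI)^{-1}$. Then whp $c/n\le\lambda_{\min}(R)\le\lambda_{\max}(R)\le C/n$, and*
$$\max_i\Big|g_i^\top Rg_i-\frac{m_\eta}{1+a_im_\eta}\Big|\to0,\qquad\max_i\Big|\frac{g_i^\top R^2g_i}{\operatorname{tr}R^2}-\frac1{(1+a_im_\eta)^2}\Big|\to0 .$$
*Here $m_\eta\in(0,1)$ is deterministic and tends to $1$ as $\eta\to0$.*

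*Proof.* Let $\psi(m)=\mathbb E[am/(1+am)]-1/\alpha$. Since $\min a>-1$, this function is defined on a neighborhood of $[0,1]$, where it is strictly concave. Criticality gives $\psi(1)=0$ and $\psi'(1)=\mathbb E(w-w^2)=0$. So $\psi$ increases strictly from $-1/\alpha$ to $0$ on $[0,1]$. The equation $\psi(m)+\eta m=0$ thus has a unique root $m_\eta$ in $[0,1]$. It lies in $(0,1)$ and tends to $1$ as $\eta\to0$.

We have $\sum_i(1-w(s_i))-(d-1)=o(n)$. By Lemma 2 with $z=0$ and a union bound, whp $H$ and all the matrices $H_i=H-a_ig_ig_i^\top$ have eigenvalues in $[-\eta n/2,Cn]$. Thus $R$ and all $R_i=(H_i+\eta nI)^{-1}$ have eigenvalues of order $1/n$.

The differences $R-R_i$ and $R^2-R_i^2$ have rank at most two. Put $m=\operatorname{tr}R$. Since $R_i$ is independent of $g_i$, the Hanson–Wright inequality gives, uniformly in $i$,
$$g_i^\top R_ig_i=m+o(1),\qquad g_i^\top R_i^2g_i=(1+o(1))\operatorname{tr}R^2.\tag{20}$$

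Next we show that $m\le1+o(1)$. Fix $\lambda\in(0,1)$ and append an independent Gaussian row $g_0$ with weight $a_0=-\lambda$. Lemma 2 still applies, so $R^{-1}-\lambda g_0g_0^\top\succ0$ whp. This means $\lambda g_0^\top Rg_0<1$, and hence $m\le1/\lambda+o(1)$. Now let $\lambda$ tend to $1$.

The numbers $1+a_im$ are therefore bounded away from zero whp. The Sherman–Morrison formula gives
$$Rg_i=\frac{R_ig_i}{1+a_ig_i^\top R_ig_i}.\tag{21}$$
Insert (20) and (21) into the identity $d-1=\sum_ia_ig_i^\top Rg_i+\eta nm$. By the uniform law of large numbers, $\psi(m)+\eta m=o(1)$. As $0\le m\le1+o(1)$, we conclude that $m\to m_\eta$. Both limits now follow from (20) and (21). ∎

## References

- [BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- [BMV+18] J. Banks, C. Moore, N. Verzelen, R. Vershynin, J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. arXiv:1607.05222.
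- [BV08] S. C. Brubaker, S. Vempala. Isotropic PCA and affine-invariant clustering. arXiv:0804.3575.
- [CPS15] R. Couillet, F. Pascal, J. Silverstein. The random matrix regime of Maronna's M-estimator with elliptically distributed samples. *J. Multivariate Anal.*, 2015.
- [CPTX26] S. de la Cerda, A. Potechin, M. Tulsiani, J. Xu. Sharp phase transition for ellipsoid fitting. arXiv:2608.12415.
- [DDW21] D. Davis, M. Díaz, K. Wang. Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.
- [DKPP24] I. Diakonikolas, S. Karmalkar, S. Pang, A. Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. arXiv:2410.21426.
- [DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- [DMM20] R. Dudeja, J. Ma, A. Maleki. Information theoretic limits for phase retrieval with subsampled Haar sensing matrices. arXiv:1910.11849.
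- [FPB17] N. Flammarion, B. Palaniappan, F. Bach. Robust discriminative clustering with sparse regularizers. arXiv:1608.08052.
- [Gor88] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.
- [JMR16] A. Javanmard, A. Montanari, F. Ricci-Tersenghi. Phase transitions in semidefinite relaxations. *PNAS*, 2016.
- [KS26] F. Koehler, Y. Sohn. Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372.
- [KWB19] D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. 2019.
- [LAL19] W. Luo, W. Alghamdi, Y. M. Lu. Optimal spectral initialization for signal recovery with applications to phase retrieval. arXiv:1811.04420.
- [MiM21] L. Miolane, A. Montanari. The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.*, 2021.
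- [MK23] A. Maillard, D. Kunisky. Fitting an ellipsoid to random points: predictions using the replica method. arXiv:2310.01169.
- [MKLZ20] A. Maillard, F. Krzakala, Y. M. Lu, L. Zdeborová. Construction of optimal spectral methods in phase retrieval. arXiv:2012.04524.
- [MM19] M. Mondelli, A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. arXiv:1708.05932.
- [MS16] A. Montanari, S. Sen. Semidefinite programs on sparse random graphs and their application to community detection. *STOC*, 2016.
- [MW26] T. Misiakiewicz, G. Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.
- [RV13] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.
- [Sch38] I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.*, 1938.
- [TCDO09] D. Tyler, F. Critchley, L. Dümbgen, H. Oja. Invariant co-ordinate selection. *J. R. Stat. Soc. B*, 2009.
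- [WYD20] K. Wang, Y. Yan, M. Díaz. Efficient clustering for stretched mixtures: landscape and optimality. arXiv:2003.09960.
- [ZJVM26] Y. Zhang, H. C. Ji, R. Venkataramanan, M. Mondelli. Optimal estimation in orthogonally invariant generalized linear models: spectral initialization and approximate message passing. arXiv:2602.09240.
- [ZSWB22] I. Zadik, M. J. Song, A. Wein, J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. *COLT*, 2022.
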